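# Task-Blind Visual Attention for Robot Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selectors for Visual-Inertial Navigation (VIN) are tailored to a task, that is, to an inertial prior and an error measure. This paper asks how much the tailoring can gain. We use the standard forward-simulation model, with known attitude, marginalized landmarks, and equally weighted bearing residuals. Our main tool is a sharp inequality. Three features whose bearings form a spherical triangle with altitudes at least $\phi$ in every frame carry at least $1-\cos\phi$ times the information of any other feature, in the semidefinite order. This holds for all depths, trajectories, and horizons. Consequently, a selection that outlives the discarded features and stays spread over the image is within a constant factor of the optimal Mean Squared Error (MSE) for all priors at once. For a hemispherical camera we determine the limiting worst-case factor. One full-horizon feature per cell of an equal-area grid achieves $2+o(1)$ as the cells shrink and the ratio of travel to landmark distance tends to zero. On some such scenes, no selection achieves less than $2$.

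## I. Introduction

A robot with limited computation can track only some of the features it detects. Carlone and Karaman [1] choose them by simulating the near future and optimizing a function of the predicted information matrix. Vafaee et al. [2] develop this approach for the MSE, whose reduction is not submodular, and propose four greedy-type algorithms. Many practical systems instead use bucketing, which distributes features over the image and ignores the estimator [3]. In [2, Table I], the absolute translational error of such a grid is within a factor $1.3$ of that of greedy selection on all three sequences.

This suggests a question that, to our knowledge, has not been studied: *can one selection be nearly optimal for every task, and if so, within what factor?*

Existing guarantees for MSE selection concern one task at a time. Bounds based on the submodularity ratio and related quantities [2], [4]–[6] deteriorate with the conditioning of the information matrices. Rounding methods for experimental design need a budget proportional to the state dimension [7], or time exponential in it [8]. Sparsification preserves the whole spectrum [9]–[11], but its benchmark is the full feature set, and it does not supply an unweighted selection that competes with all others of the same size. The closest task-independent guarantee comes from the Kiefer–Wolfowitz theorem [12]. It gives a fractional selection whose loss is at most the dimension of the observed subspace, here up to $3T-1$ for a horizon $T$. For general Positive Semidefinite (PSD) matrices, a loss equal to the dimension is unavoidable.

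The relevant geometry is that of bearing rigidity, which determines when directions fix a configuration up to translation and scale [13], [14]. The closest quantitative result we know is by Hand, Lee, and Voroninski [15], who prove rigidity inequalities for camera–landmark graphs through four-cycles. Their recovery theorem assumes comparable camera–landmark distances, and that any two cameras and two landmarks are far from coplanar. Our three-feature inequality needs neither assumption.

*Our contributions*: In the model of [1], [2],

- we prove a sharp lower bound on the information of three features, expressed only through the triangle they form in each image (Theorem 1).
- we show that a selection that is visible and spread wherever a discarded feature is visible is a constant-factor approximation for every prior. The constant depends only on the spread (Theorem 2). Spread triples also yield a submodularity ratio independent of conditioning (Corollary 1).
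- for full-horizon features and travel that is short relative to landmark distance, we bound the loss using one $3\times3$ matrix computed from the current image (Theorem 3).
- for a hemispherical camera, in the limit of fine grids and short travel, we show that bucketing of full-horizon features loses at most a factor $2$, and that this is optimal (Theorem 4 and Proposition 1).

The two longer calculations are deferred to the Appendix.

## II. Preliminaries and Problem Definition

### A. Notations

We write $|\cdot|$ for Euclidean norm or cardinality, $\preceq$ for the semidefinite order, and $e_1,e_2,e_3$ for the coordinate vectors. For a unit vector $u$, let $P_u=I-uu^\top$, so that $|P_uz|=|u\times z|$. For a sequence $z=(z_t)$ in $\mathbb R^3$, let $\|z\|^2=\sum_t|z_t|^2$. Cross products act on sequences term by term.

### B. Vision Model

The frames are $t=0,\dots,T$, and frame $0$ is the current one. The predicted camera centers $c_t$ are not all equal, and $c_0=0$. Each feature $l$ in the candidate set $\mathsf U$ has a landmark $p_l$, distinct from the centers, and a *track* $\mathsf V_l$, the set of frames in which it is visible. Its world-frame bearing is $u_{lt}=(p_l-c_t)/|p_l-c_t|$, and we write $P_{lt}=P_{u_{lt}}$.

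In [1], [2], attitudes are known, the residual is the cross product of the bearing with the camera-to-landmark vector, and the landmark is removed by a Schur complement. The resulting information matrix $\Delta_l$ therefore satisfies

$$x^\top\Delta_lx=\min_{y\in\mathbb R^3}\sum_{t\in\mathsf V_l}|P_{lt}(x_t-y)|^2. \tag{1}$$

Here $x$ is a perturbation of the stacked state, and $x_t\in\mathbb R^3$ is its position block at frame $t$. We also use (1) for landmarks without parallax.

Bearings reveal neither translation nor scale. Define the orthogonal projector $\Pi$ by

$$x^\top\Pi x=\min_{a\in\mathbb R^3,\ s\in\mathbb R}\ \sum_{t=0}^T|x_t-a-sc_t|^2 .$$

Since $P_{lt}p_l=P_{lt}c_t$, we have

$$P_{lt}(x_t-a-sp_l)=P_{lt}(x_t-a-sc_t). \tag{2}$$

Taking $y=a+sp_l$ in (1) gives

$$\Delta_l\preceq\Pi\qquad\text{for every } l\in\mathsf U. \tag{3}$$

### C. Task-Blind Selection

Let $\Omega_\emptyset\succ0$ be the prior information matrix, which combines the inertial model with the back-end estimate. Put $\Delta_{\mathsf S}=\sum_{l\in\mathsf S}\Delta_l$ and $\Omega_{\mathsf S}=\Omega_\emptyset+\Delta_{\mathsf S}$. The problem studied in [2] is

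$$\max_{|\mathsf S|\le\kappa}f(\mathsf S),\qquad f(\mathsf S)=\operatorname{tr}\Omega_\emptyset^{-1}-\operatorname{tr}\Omega_{\mathsf S}^{-1}. \tag{4}$$

**Definition 1 (Task-blind loss).** For $|\mathsf S|\le\kappa$, let $\rho(\mathsf S)$ be the least $\rho\ge1$ such that $\Delta_{\mathsf R}\preceq\rho\Delta_{\mathsf S}$ for all $\mathsf R\subseteq\mathsf U$ with $|\mathsf R|\le\kappa$. If there is none, $\rho(\mathsf S)=\infty$.

**Lemma 1.** *If $\rho=\rho(\mathsf S)$ is finite, then for every $\Omega_\emptyset\succ0$ and every $|\mathsf R|\le\kappa$,*

$$\operatorname{tr}\Omega_{\mathsf S}^{-1}\le\rho\operatorname{tr}\Omega_{\mathsf R}^{-1},\qquad f(\mathsf R)\le\rho f(\mathsf S).$$

*Neither inequality holds for all $\Omega_\emptyset$ and $\mathsf R$ with a constant in $[1,\rho(\mathsf S))$.*

*Proof.* The first inequality follows from $\Omega_{\mathsf R}\preceq\Omega_\emptyset+\rho\Delta_{\mathsf S}\preceq\rho\,\Omega_{\mathsf S}$. The function $h(r)=\operatorname{tr}\Omega_\emptyset^{-1}-\operatorname{tr}(\Omega_\emptyset+r\Delta_{\mathsf S})^{-1}$ is concave with $h(0)=0$. Hence $f(\mathsf R)\le h(\rho)\le\rho h(1)$, which is the second.

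For the converse, put $\Sigma=\Omega_\emptyset^{-1}$. The posterior covariance $\Sigma(I+\Delta_{\mathsf S}\Sigma)^{-1}$ extends continuously to PSD $\Sigma$. At $\Sigma=Mxx^\top$ its trace is

$$\frac{M|x|^2}{1+Mx^\top\Delta_{\mathsf S}x}. \tag{5}$$

If $x^\top\Delta_{\mathsf R}x>0$, the ratio of the two MSEs tends to $x^\top\Delta_{\mathsf R}x/x^\top\Delta_{\mathsf S}x$ as $M\to\infty$. The ratio $f(\mathsf R)/f(\mathsf S)$ has the same limit as $M\to0$. ∎

**Remark 1.** Because $\Omega_{\mathsf R}\preceq\rho\,\Omega_{\mathsf S}$, the same factor applies to every weighted MSE and to the worst-case error variance of [1].

## III. Approximation Methods

We begin with guarantees that hold for arbitrary motion and use the predicted images. We then turn to sharper guarantees for short motion, which use only the current image and the visibility check.

### A. Three Features

Let $u_1,u_2,u_3$ be linearly independent unit vectors, and let $n_j$ be a unit normal to the two other than $u_j$. The *altitude* $\phi_j\in(0,\pi/2]$ is defined by $\sin\phi_j=|n_j^\top u_j|$. It is the angular distance from one image point to the line through the other two.

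**Definition 2.** For $\phi\in(0,\pi/2]$, three features are *$\phi$-spread* in a frame if they are visible in it, their bearings are linearly independent, and all three altitudes are at least $\phi$.

**Theorem 1 (Three-feature inequality).** *If features $1,2,3$ are $\phi$-spread in every frame, then for every $l\in\mathsf U$,*

$$\Delta_1+\Delta_2+\Delta_3\ \succeq\ (1-\cos\phi)\,\Pi\ \succeq\ (1-\cos\phi)\,\Delta_l .$$

*For each $\phi<\pi/2$, the constant $1-\cos\phi$ is the best possible.*

The proof selects a translation and a scale from the landmark perturbations alone. The same choice then works for every camera, so nothing accumulates over the horizon.

**Lemma 2.** *Let $p_1,p_2,p_3$ be noncollinear and let $y_1,y_2,y_3\in\mathbb R^3$. There exist $a\in\mathbb R^3$, $s\in\mathbb R$, and $j\in\{1,2,3\}$ with the following property. Let $c$ be any point outside the plane of the $p_i$, and let $u_i$ be the bearing of $p_i$ from $c$. Then for every $z\in\mathbb R^3$, with $\xi=z-a-sc$,*

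$$\sum_{i=1}^3|P_{u_i}(z-y_i)|^2\ \ge\ \xi^\top\bigl(I-\cos\phi_j\,vv^\top\bigr)\xi, \tag{6}$$

*where $v$ is a unit vector, depending on $c$, at angle $\phi_j/2$ from $u_j$.*

*Proof.* Let $\nu$ be a normal to the plane of the $p_i$. Relabel so that $\nu^\top y_2$ is the median of the numbers $\nu^\top y_i$, and take $j=2$. Then for some $\alpha\in[0,1]$, the vector $\alpha y_1+(1-\alpha)y_3-y_2$ lies in $\nu^\perp$. The vectors $\alpha p_1+(1-\alpha)p_3-p_2$ and $p_1-p_3$ form a basis of $\nu^\perp$. Hence there are $s,s'$ with

$$\alpha y_1+(1-\alpha)y_3-y_2=s\bigl(\alpha p_1+(1-\alpha)p_3-p_2\bigr)+s'(p_1-p_3).$$

Set $a=y_2-sp_2$ and $w_i=y_i-a-sp_i$. Then

$$w_2=0,\qquad \alpha w_1+(1-\alpha)w_3=s'(p_1-p_3).$$

Now fix $c$ and $z$, and let $r_i=P_{u_i}(z-y_i)$. As in (2), $r_i=P_{u_i}(\xi-w_i)$, so $r_2=P_{u_2}\xi$. The normal $n_2$ is orthogonal to $u_1$ and $u_3$, and therefore to $p_1-p_3$. It follows that

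$$n_2^\top\xi=\alpha\,n_2^\top r_1+(1-\alpha)\,n_2^\top r_3,$$

and thus $(n_2^\top\xi)^2\le|r_1|^2+|r_3|^2$. Consequently,

$$\sum_i|r_i|^2\ge\xi^\top\bigl(I-u_2u_2^\top+n_2n_2^\top\bigr)\xi .$$

Choose the sign of $n_2$ and a unit vector $e\perp n_2$ so that $u_2=\cos\phi_2\,e+\sin\phi_2\,n_2$. The matrix $u_2u_2^\top-n_2n_2^\top$ vanishes on the orthogonal complement of $e$ and $n_2$. In the basis $(e,n_2)$ it equals

$$\cos\phi_2\begin{pmatrix}\cos\phi_2&\sin\phi_2\\ \sin\phi_2&-\cos\phi_2\end{pmatrix}.$$

This is $\cos\phi_2$ times the reflection fixing $v=\cos\frac{\phi_2}2\,e+\sin\frac{\phi_2}2\,n_2$. It is therefore at most $\cos\phi_2\,vv^\top$. ∎

*Proof of Theorem 1.* Given $x$, let $y_1,y_2,y_3$ attain the minima in (1). Apply (6) with $c=c_t$ and $z=x_t$, and sum over $t$:

$$x^\top(\Delta_1+\Delta_2+\Delta_3)x\ge(1-\cos\phi)\sum_t|x_t-a-sc_t|^2\ge(1-\cos\phi)\,x^\top\Pi x .$$

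The comparison with $\Delta_l$ follows from (3). Sharpness is shown in Section IV-A. ∎

### B. Spread Selections and Longest Tracks

We strengthen Theorem 1 in two ways. First, a narrow camera forces $\phi$ to be small, but it handicaps competing features as well. Suppose that bearings visible in the same frame differ by an angle of at most $d$, where $d=\pi$ is always allowed. The relevant constant becomes

$$C=\min\left\{\frac1{1-\cos\phi},\ \ 1+2\Bigl(\frac d\phi+\frac12\Bigr)^2\right\}. \tag{7}$$

It stays bounded for arbitrarily narrow cameras when $d/\phi$ does. Second, no individual triple has to remain spread, or even visible, throughout the horizon.

**Lemma 3 (Four-frame criterion).** *Let $\mathsf B$ be a random triple from $\mathsf S$ that contains each feature with probability at most $1/m$. Let $l\in\mathsf U$. Suppose that, for every set of at most four frames in $\mathsf V_l$, the triple $\mathsf B$ is $\phi$-spread in all of them with probability at least $\beta>0$. Then*

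$$\Delta_l\preceq\frac{C}{\beta m}\,\Delta_{\mathsf S}.$$

*Proof.* Let $K=I-\cos\phi_j\,vv^\top$ be as in (6), with $\phi_j\ge\phi$, and let $u$ be within angle $d$ of $u_j$. Then

$$\lambda_{\max}(P_uK^{-1}P_u)=1+\frac{\cos\phi_j}{1-\cos\phi_j}\,|P_uv|^2\le C,$$

because $|P_uv|\le\min\{1,d+\phi_j/2\}$ and $\cos\phi_j/(1-\cos\phi_j)\le2/\phi_j^2$. Hence $P_u\preceq CK$.

Fix $x$. For $\mathsf A\subseteq\mathsf V_l$, let $q(\mathsf A)$ be the minimum in (1) with the sum restricted to $\mathsf A$. From now on, let $\mathsf A$ be the random set of frames of $\mathsf V_l$ in which $\mathsf B$ is $\phi$-spread. If it is nonempty, Lemma 2, the preceding bound, and (2) give

$$C\,x^\top\Delta_{\mathsf B}x\ \ge\ \sum_{t\in\mathsf A}|P_{lt}(x_t-a-sc_t)|^2\ \ge\ q(\mathsf A).$$

If it is empty, $q(\mathsf A)=0$. Since $\mathbb E\Delta_{\mathsf B}\preceq\Delta_{\mathsf S}/m$, it remains to prove $\mathbb E\,q(\mathsf A)\ge\beta\,q(\mathsf V_l)$.

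We use a determinant identity familiar from volume sampling [16]. Stack the residuals as $b-Ey$. After restricting $y$ to the orthogonal complement of $\ker E$, we may assume that $E$ has $r\le3$ independent columns. Let $E_{\mathsf A},b_{\mathsf A}$ consist of the rows from frames in $\mathsf A$. The Gram formula for distance and the Cauchy–Binet formula give

$$q(\mathsf A)\det(E_{\mathsf A}^\top E_{\mathsf A})=\det\bigl([E_{\mathsf A}\ b_{\mathsf A}]^\top[E_{\mathsf A}\ b_{\mathsf A}]\bigr)=\sum_{\mathsf J}\det([E\ b]_{\mathsf J})^2 .$$

Here $\mathsf J$ ranges over sets of $r+1$ rows from frames in $\mathsf A$. The identity also holds when $E_{\mathsf A}$ is rank deficient, since all three expressions vanish. Every set of $r+1$ rows involves at most four frames, so it occurs in the sum with probability at least $\beta$. Also, $\det(E_{\mathsf A}^\top E_{\mathsf A})\le\det(E^\top E)$. Taking expectations and using the same identity for $\mathsf V_l$ yields

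$$\det(E^\top E)\,\mathbb E\,q(\mathsf A)\ge\beta\,q(\mathsf V_l)\det(E^\top E).\qquad∎$$

**Theorem 2.** *Let $|\mathsf S|=\kappa\ge3$, let $C$ be given by (7), and let $\mathsf W$ be the set of frames in which some feature outside $\mathsf S$ is visible.*

1. *If $\mathsf S$ contains $m\ge1$ disjoint triples that are $\phi$-spread in every frame of $\mathsf W$, then $\rho(\mathsf S)\le1+C\kappa/m$. If they are $\phi$-spread in every frame of the horizon, then $\rho(\mathsf S)\le C\kappa/m$.*
2. *If, in each frame of $\mathsf W$, at least $7/8$ of all triples of $\mathsf S$ are $\phi$-spread, then $\rho(\mathsf S)\le1+6C$.*

*Proof.* In the first case, draw $\mathsf B$ uniformly from the $m$ triples, so that $\beta=1$. In the second, draw it uniformly from all triples of $\mathsf S$. Then $m=\kappa/3$, and a union bound gives $\beta=1/2$. In both cases Lemma 3 applies to every $l\notin\mathsf S$, so for $|\mathsf R|\le\kappa$,

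$$\Delta_{\mathsf R}=\Delta_{\mathsf R\cap\mathsf S}+\Delta_{\mathsf R\setminus\mathsf S}\preceq\Bigl(1+\frac{C\kappa}{\beta m}\Bigr)\Delta_{\mathsf S}.$$

If the disjoint triples are spread in every frame, Lemma 3 applies to every $l\in\mathsf U$, and the term $1$ is unnecessary. ∎

**Remark 2.** Suppose that lost features are not reacquired, so each track is an initial interval. The $\kappa$ longest tracks are then visible throughout $\mathsf W$. Thus sorting by predicted track length is a constant-factor approximation for every prior, provided the chosen features stay spread in the sense of Theorem 2.

Spread triples also limit the non-submodularity of (4). Write $f_{\mathsf R}(\mathsf S)=f(\mathsf R\cup\mathsf S)-f(\mathsf S)$ and $f_l=f_{\{l\}}$.

**Corollary 1.** *Let $\mathsf S_0$ consist of $m$ disjoint triples that are $\phi$-spread in every frame, where $3\le3m\le\kappa$. Put $\gamma=m/(m+C)$. For every prior, every $\mathsf S\supseteq\mathsf S_0$, and every $\mathsf R$,*

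$$\sum_{l\in\mathsf R\setminus\mathsf S}f_l(\mathsf S)\ge\gamma f_{\mathsf R}(\mathsf S).$$

*The greedy algorithm started from $\mathsf S_0$ attains at least a fraction $1-e^{-\gamma(1-3m/\kappa)}$ of the optimum of (4).*

*Proof.* Lemma 3 gives $X_l:=\Omega_{\mathsf S}^{-1/2}\Delta_l\Omega_{\mathsf S}^{-1/2}\preceq(C/m)I$. The remaining argument is standard; see [4], [6]. For $l\notin\mathsf S$,

$$f_l(\mathsf S)=\operatorname{tr}\bigl(\Omega_{\mathsf S}^{-1}X_l(I+X_l)^{-1}\bigr)\ge\gamma\operatorname{tr}(\Omega_{\mathsf S}^{-1}X_l).$$

The same formula with $X=\sum_{l\in\mathsf R\setminus\mathsf S}X_l$ gives $f_{\mathsf R}(\mathsf S)\le\operatorname{tr}(\Omega_{\mathsf S}^{-1}X)$, which proves the first claim. Now take $\mathsf R$ optimal. By monotonicity, each of the $\kappa-3m$ greedy steps multiplies the gap to the optimum by at most $1-\gamma/\kappa$. ∎

For fixed $C$ and $m$ of order $\sqrt\kappa$, this guarantee tends to $1-1/e$, uniformly in the prior and the horizon.

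### C. Scatter-based Selection

Call $\mathsf S$ *$\epsilon$-distant* if every $l\in\mathsf S$ is visible in all frames and satisfies $|c_t|\le\epsilon|p_l|$ for all $t$. This places no restriction on unselected features. For $|\mathsf S|=\kappa$, define

$$\mu=\lambda_{\min}\Bigl(\frac1\kappa\sum_{l\in\mathsf S}u_{l0}u_{l0}^\top\Bigr).$$

**Theorem 3.** *If $|\mathsf S|=\kappa$ and $\mathsf S$ is $\epsilon$-distant with $\epsilon<\sqrt\mu$, then*

$$\Delta_{\mathsf S}\succeq\kappa\Bigl(\frac{\sqrt\mu-\epsilon}{1+\epsilon}\Bigr)^2\Pi,\qquad\text{and hence}\qquad\rho(\mathsf S)\le\Bigl(\frac{1+\epsilon}{\sqrt\mu-\epsilon}\Bigr)^2 .$$

*Proof.* See Appendix B. ∎

For example, $\kappa\ge3$ bearings equally spaced on a circle at angle $\theta$ from the optical axis have $\mu=\min\{\frac12\sin^2\theta,\cos^2\theta\}$. At $\theta=45^\circ$, the loss is below $7.6$ for $\epsilon=0.1$, and the bound tends to $4$ as $\epsilon\to0$.

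### D. Grid-based Selection

Since $\mu\le1/3$, Theorem 3 cannot certify a loss below $3$. A uniform grid on a hemisphere does better.

**Theorem 4.** *Partition a hemisphere into $\kappa$ cells of equal area and Euclidean diameter at most $\delta$. Let $\mathsf S$ be $\epsilon$-distant and consist of one feature per cell, according to the current bearings. If $34\delta+100\epsilon<1$, then*

$$\rho(\mathsf S)\le\frac{2}{1-34\delta-100\epsilon}.$$

*Proof.* See Appendix B. ∎

For large $\kappa$, equal-area partitions with $\delta=O(\kappa^{-1/2})$ exist [17]. The loss is then $2+O(\kappa^{-1/2}+\epsilon)$, uniformly in the horizon and the shape of the trajectory. The numerical constants have not been optimized.

## IV. Worst-case Instances

Two frames suffice to show that the main constants are optimal. Let $T=1$ and $w=x_1-x_0$. For a feature visible in both frames, (1) is half the squared distance between the lines $x_t+\mathbb Ru_{lt}$, $t=0,1$. If $p_l$ is not parallel to $c_1$ and $\nu_l$ is a unit normal to both, then

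$$x^\top\Delta_lx=\tfrac12(\nu_l^\top w)^2,\qquad x^\top\Pi x=\tfrac12|P_{c_1/|c_1|}w|^2. \tag{8}$$

### A. Sharpness of the Three-feature Inequality

Fix $\phi<\psi\le\pi/2$. Take the current bearings $e_3$ and $(\cos\frac\psi2,\pm\sin\frac\psi2,0)$, whose altitudes are $\pi/2,\psi,\psi$. Let $c_1=(\eta,0,1)$ with $\eta>0$, and let $w=e_1$. Sufficiently distant landmarks are $\phi$-spread in both frames.

By (8), the first feature contributes zero. As $\eta\to0$, the ratio $x^\top(\Delta_1+\Delta_2+\Delta_3)x/x^\top\Pi x$ tends to $2\sin^2\frac\psi2=1-\cos\psi$. A fourth feature with bearing $e_2$ attains $x^\top\Delta_4x=x^\top\Pi x$. Letting $\psi\downarrow\phi$ completes the proof of Theorem 1.

The triple has $3\mu=1-\cos\psi$, so the matrix inequality of Theorem 3 is also sharp as $\epsilon\to0$.

### B. The Factor Two Is Necessary

**Proposition 1.** *Let $T=1$ and $c_1=e_3$. Suppose that all features are visible in both frames and no landmark lies on $\mathbb Re_3$. If each of the planes $e_1^\perp$ and $e_2^\perp$ contains $\kappa$ landmarks, then every $|\mathsf S|\le\kappa$ has $\rho(\mathsf S)\ge2$.*

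*Proof.* Each $\nu_l$ is a unit vector in $e_3^\perp$. By (8), the values of $x^\top\Delta_{\mathsf S}x$ for $w=e_1$ and $w=e_2$ sum to $|\mathsf S|/2$. One of them is at most $\kappa/4$. For that $w$, the $\kappa$ landmarks in $w^\perp$ give $\kappa/2$. ∎

Such a scene may also contain arbitrarily distant features in every grid cell. The constant $2$ in Theorem 4 is therefore optimal, even among selectors that know all depths and the trajectory.

The bad priors can be taken from the inertial model. Give the initial velocity variance $M$ in direction $w$, and let the remaining initial variances and the inertial noise tend to zero. The prior covariance tends to $Mxx^\top$ with $x_1-x_0$ a nonzero multiple of $w$, so (5) applies.

### C. Role of the Hypotheses

Visibility cannot be ignored. If no selected feature is visible in frame $T$, while another feature is visible in frames $0$ and $T$, then perturbing $x_T$ alone shows that $\rho(\mathsf S)=\infty$.

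For long motion, scatter does not replace spread triples, even if it is checked in every frame. Take $c_t=te_3$ for $t=0,1,2$, and six landmarks $c_t+\eta e_1$ and $c_t+\eta e_2$, all visible throughout. In each frame, the least eigenvalue of the averaged scatter matrix tends to $1/6$ as $\eta\to0$. For $x=(0,e_3,0)$ we have $x^\top\Pi x=2/3$. However, choosing $y=x_t$ for the landmarks next to $c_t$ gives $x^\top\Delta_{\mathsf S}x=O(\eta^2)$.

## V. Concluding Remarks

In the model of [1], [2], anticipating which features will remain visible can be worth an unbounded factor in MSE. Once the selected features are long-lived and spread over the image, knowledge of the prior and the error measure is worth only a constant factor. For a hemispherical camera with a fine, occupied grid and distant landmarks, its worst-case value tends to $2$.

These results have three limitations. They concern the predicted covariance of the linearized model, and we have not tested them on a nonlinear estimator. They require suitably spread features to be available. They also use equally weighted residuals; weights that vary by a ratio of at most $\chi$ multiply the bounds on $\rho$ by at most $\chi$.

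Two questions remain open:

- *Other fields of view:* determine the exact worst-case loss for a pinhole camera.
- *Unknown attitude:* find an analogue of Theorem 1 when rotations are estimated as well.

## Appendix

### A. Background and Definitions

Only position blocks enter $\Delta_l$ and $\Pi$, so we identify $x$ with $(x_t)$. By (3), both quadratic forms are unchanged when $(a+sc_t)$ is added to $x$. To bound $\Delta_{\mathsf S}$ below by a multiple of $\Pi$, it therefore suffices to consider

$$\sum_tx_t=0,\qquad\sum_tc_t^\top x_t=0,\qquad\|x\|^2=x^\top\Pi x=1. \tag{9}$$

Let $\bar c$ be the mean camera center, and let $\hat c$ be the sequence $(c_t-\bar c)$ scaled to norm one. View $\hat c$ and $x$ as matrices with one row per frame. Their columns are orthogonal to the constant vector.

By the singular value decomposition, we can choose right-handed spatial axes and an orthonormal basis of the mean-zero time sequences in which $\hat c$ has rows $\sigma_1e_1,\sigma_2e_2,\sigma_3e_3,0,\dots$, with $\sigma_1\ge\sigma_2\ge\sigma_3\ge0$. If $T<3$, we append zero rows to both matrices. Let $z_i=(z_{i1},z_{i2},z_{i3})$ be the rows of $x$ in these bases. Then

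$$\sum_{i\le3}\sigma_i^2=1,\qquad\sum_i|z_i|^2=1,\qquad\sum_{i\le3}\sigma_iz_{ii}=0,$$

and Lagrange's identity gives

$$\sum_{i<j\le3}(\sigma_jz_{ii}-\sigma_iz_{jj})^2=\sum_{i\le3}z_{ii}^2. \tag{10}$$

The change of time basis preserves $\|\cdot\|$ and commutes with taking the cross product with a fixed vector.

### B. Missing Proofs

#### 1) Proof of Theorem 3

Assume (9). Let $Q$ be the orthogonal projector onto the complement of the space of sequences $(b+c_t\times y)$, with $b,y\in\mathbb R^3$. Define the linear map $Lu=Q(u\times x)$. For any $y$,

$$(p_l-c_t)\times(x_t-y)=p_l\times x_t-c_t\times x_t+(c_t-p_l)\times y,$$

and $Q$ annihilates the last term. For $l\in\mathsf S$ we have $|p_l-c_t|\le(1+\epsilon)|p_l|$ and $\|c\times x\|\le\epsilon|p_l|$. Therefore

$$(1+\epsilon)\sqrt{x^\top\Delta_lx}+\epsilon\ge|Lu_{l0}|.$$

Minkowski's inequality and the definition of $\mu$ give

$$(1+\epsilon)\sqrt{x^\top\Delta_{\mathsf S}x}+\epsilon\sqrt\kappa\ \ge\ \sqrt{\kappa\mu}\,\|L\|_F, \tag{11}$$

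where $\|L\|_F^2=\sum_k|Le_k|^2$.

It remains to show that $\|L\|_F\ge1$. In the coordinates of Appendix A,

$$|Lu|^2=\min_y\sum_{i\le3}|r_i|^2+\sum_{i>3}|u\times z_i|^2,\qquad r_i=u\times z_i-\sigma_ie_i\times y .$$

Write $r_{ij}=e_j^\top r_i$. The following quantities do not depend on $y$:

$$r_{ii}=u^\top(z_i\times e_i),\qquad\sigma_jr_{ij}+\sigma_ir_{ji}=u^\top(\sigma_jz_i\times e_j+\sigma_iz_j\times e_i).$$

Sum $|Lu|^2$ over $u=e_1,e_2,e_3$, and collect three disjoint groups of terms.

- Each row $i>3$ contributes $2|z_i|^2$.
- For each $i\le3$, the terms $r_{ii}^2$ contribute $|z_i\times e_i|^2=\sum_{j\ne i}z_{ij}^2$.
- For $i<j\le3$, let $k$ be the third index and take $u=e_k$. Then
$$r_{ij}^2+r_{ji}^2\ge(\sigma_jr_{ij}+\sigma_ir_{ji})^2=(\sigma_jz_{ii}-\sigma_iz_{jj})^2 .$$

By (10), the total is at least $\sum_i|z_i|^2=1$. Now (11) gives the matrix inequality. The bound on $\rho$ follows from $\Delta_{\mathsf R}\preceq\kappa\Pi$. ∎

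#### 2) Proof of Theorem 4

Assume (9). For a unit vector $u$, define

$$g(u)=\min_s\|u\times(x-s\hat c)\|^2,\qquad D(u)=\|u\times\hat c\|.$$

Both functions are even and take values in $[0,1]$. Below, $\mathbb E$ denotes the average over the unit sphere. For even functions, this equals the average over the hemisphere.

*Step 1: each selected feature contributes nearly $g$.* Fix $l\in\mathsf S$. Put $p=p_l-\bar c$, $v_l=p/|p|$, and $c_t'=c_t-\bar c$. Then $|v_l-u_{l0}|\le2\epsilon$ and $|c'_t|\le\epsilon'|p|$, where $\epsilon'=2\epsilon/(1-\epsilon)<1$. Write a minimizer in (1) as $y=b+sp$ with $b\perp v_l$. We have

$$(p-c'_t)\times(x_t-y)=p\times(x_t-b-sc'_t)-c'_t\times(x_t-b).$$

Let $G^2=\sum_t|v_l\times(x_t-b-sc_t')|^2$. Since $x$ and $c'$ have mean zero, $G^2\ge(T+1)|b|^2+g(v_l)$. Hence

$$(1+\epsilon')\sqrt{x^\top\Delta_lx}\ \ge\ G-\epsilon'(1+G)\ \ge\ (1-\epsilon')\sqrt{g(v_l)}-\epsilon' .$$

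Both square roots are at most one, so $\sqrt{x^\top\Delta_lx}\ge\sqrt{g(v_l)}-3\epsilon'$. Since $\epsilon<1/100$, it follows that

$$x^\top\Delta_lx\ge g(v_l)-6\epsilon'\ge g(v_l)-16\epsilon. \tag{12}$$

*Step 2: the grid average is nearly $\mathbb Eg$.* Let $u,v$ be unit vectors with $D(u)>0$, and put $h=|u-v|$. If $h\le D(u)/2$, then $D(v)\ge D(u)/2$, so the minimizer defining $g(v)$ satisfies $|s|\le1/D(v)\le2/D(u)$. Using this $s$ at $u$ gives

$$\sqrt{g(u)}\le\sqrt{g(v)}+h(1+|s|)\le\sqrt{g(v)}+3h/D(u).$$

The outer inequality is trivial if $h>D(u)/2$. Thus $g(v)\ge g(u)-6h/D(u)$ in both cases.

Take $v=v_l$, and average over $u$ in the cell of $l$, where $h\le\delta+2\epsilon$. Since $D(u)^2\ge\sigma_1^2(1-u_1^2)\ge(1-u_1^2)/3$, we have $\mathbb E[1/D]\le\sqrt3\,\pi/2<17/6$. Averaging over the cells gives

$$\frac1\kappa\sum_{l\in\mathsf S}g(v_l)\ge\mathbb Eg-17(\delta+2\epsilon). \tag{13}$$

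*Step 3: $\mathbb Eg\ge1/2$.* Put $\omega_i=1-u_i^2$, so that $D^2=\sum_{i\le3}\sigma_i^2\omega_i$. Minimizing over $s$ gives, almost everywhere,

$$g(u)=\sum_i|P_uz_i|^2-\frac1{D^2}\Bigl(\sum_{i\le3}\sigma_iz_{ii}\omega_i-\sum_{i<j\le3}(\sigma_iz_{ij}+\sigma_jz_{ji})u_iu_j\Bigr)^2 .$$

Terms that are odd in a coordinate of $u$ average to zero, and $\mathbb EP_u=\frac23I$. Applying Lagrange's identity with weights $\omega_i$ to the terms involving the $z_{ii}$, we obtain

$$
\begin{aligned}
\mathbb Eg={}&\frac23\sum_{i>3}|z_i|^2+\sum_{i<j\le3}\Bigl[\frac23(z_{ij}^2+z_{ji}^2)-(\sigma_iz_{ij}+\sigma_jz_{ji})^2\,\mathbb E\frac{u_i^2u_j^2}{D^2}\Bigr]\\
&+\sum_{i<j\le3}(\sigma_jz_{ii}-\sigma_iz_{jj})^2\,\mathbb E\frac{\omega_i\omega_j}{D^2}.
\end{aligned} \tag{14}
$$

Each $u_i$ is uniform on $[-1,1]$, and $\mathbb E[u_j^2\mid u_i]=\omega_i/2$ for $j\ne i$. Therefore

$$\mathbb E\frac{u_i^2u_j^2}{\omega_i}=\frac16,\qquad\mathbb E[\omega_i\omega_j]=\frac25,\qquad\mathbb E[\omega_i^2\omega_j]=\frac{32}{105}.$$

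Consider a bracket in (14). If $\sigma_i=\sigma_j=0$, its negative term vanishes. Otherwise, let $\alpha=\sigma_i^2/(\sigma_i^2+\sigma_j^2)$. By convexity,

$$\frac{\sigma_i^2+\sigma_j^2}{D^2}\le\frac1{\alpha\omega_i+(1-\alpha)\omega_j}\le\frac\alpha{\omega_i}+\frac{1-\alpha}{\omega_j}.$$

By the Cauchy–Schwarz inequality, the subtracted term is thus at most $\frac16(z_{ij}^2+z_{ji}^2)$. Each bracket is at least $\frac12(z_{ij}^2+z_{ji}^2)$.

For the last sum in (14), note that $\omega_1\omega_2\omega_3\le\frac12(\omega_1^2+\omega_2^2)\omega_3$. Hence $\mathbb E[\omega_i\omega_jD^2]\le32/105$, and Cauchy–Schwarz gives

$$\mathbb E\frac{\omega_i\omega_j}{D^2}\ge\frac{(2/5)^2}{32/105}=\frac{21}{40}>\frac12 .$$

By (10), that sum is at least $\frac12\sum_{i\le3}z_{ii}^2$. Altogether, $\mathbb Eg\ge\frac12\sum_i|z_i|^2=\frac12$.

Combining Step 3 with (12) and (13) gives $\Delta_{\mathsf S}\succeq\kappa\bigl(\tfrac12-17\delta-50\epsilon\bigr)\Pi$. The theorem follows from $\Delta_{\mathsf R}\preceq\kappa\Pi$. ∎
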